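\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\pr}{{\rm pr}}
\newcommand{\eop}{~\raisebox{.5ex}{\fbox{}}\medskip}

\begin{document}

\title{\bf On the Undecidability of Assessing\\ Nonparametric Bootstrap Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval is correct if its coverage probability is at least the nominal level at every distribution in the model. We prove that no algorithm can decide whether a nonparametric bootstrap interval is correct. This holds already for the percentile interval for the center of a symmetric density, at one large even sample size and one suitably chosen level close to 95\%, when the estimator is always one of the two middle order statistics. The confidence coefficient of such an interval can nevertheless be approximated to any accuracy. Two further results concern ranks of two continuous samples, and there approximation does not help. First, at every rational level, the values in $(0,1)$ taken by the best exact lower limits for $\pr(X<Y)$, over all sample sizes and all rank orderings, are exactly the upper semicomputable numbers. Some of these limits cannot be computed. Second, for a rank parameter and its plug-in estimator, no algorithm can tell whether the percentile interval is asymptotically valid at every pair of distinct positive continuous densities on $[0,1]$, or has coverage zero at one such pair for all sample sizes.
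\end{abstract}

\section{Introduction}

The bootstrap of Efron (1979) attaches a confidence interval to almost any estimator, at the cost of recomputing the estimator on $m$ resamples. The reliability of the interval is measured by its confidence coefficient, the infimum of coverage probability (ICP) over the model. We call the interval \emph{correct} if its ICP is at least the nominal level $1-\alpha$.

Wang, Yu and Zhang (2024) derived the exact coverage probability of a percentile interval at any given distribution and any sample size $n$. They found that several basic intervals are not correct, and advised that each application of the bootstrap be evaluated. Can this evaluation always be completed? For a proportion, a difference of proportions or an odds ratio it can, since the question reduces to polynomial inequalities in finitely many variables (Tarski, 1951). In a nonparametric model the infimum runs over an infinite-dimensional set. Their nonparametric example, the sample median for odd $n$, avoids this difficulty because its coverage is constant. Other work shows that certain intervals must fail (Bahadur and Savage, 1956; Wang, 2013), or gives sufficient conditions and error bounds (Bickel and Freedman, 1981; Austern and Syrgkanis, 2020; Paul and Kuchibhotla, 2026). It does not give a general method for deciding whether an interval is correct.

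This paper shows that there is no such method. There are three usual ways to justify an interval: check it at the given $n$, replace it by the best exact interval based on the same statistic, or verify that it works in large samples. We prove that none of the three can be carried out by an algorithm in general. Such a claim would be trivial if an estimator could be an arbitrary computer program. Here every estimator is a finite table indexed by ranks or by a fixed list of linear comparisons, so the difficulty comes entirely from the unknown distribution.

The closest earlier result that we know is due to Hatami and Norine (2011). They reduced Hilbert's tenth problem to linear inequalities between subgraph densities, and Blekherman, Raymond and Wei (2024) treated weighted graphs. We follow their plan of encoding a Diophantine equation in an inequality between expectations. Their unknown is a graph, which may carry an arbitrary binary relation. Ours is a pair of continuous distributions on the line, seen only through ranks. We obtain the integers from the spectrum of the kernel of Watson (1961). The use of periodic functions to represent integers goes back to Richardson (1968) and Adler (1969). Other noncomputability results in inference take a program as input (Ackerman, Freer and Roy, 2019) or rest on the size of the continuum (Ben-David et al., 2019).

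Section 2 gives a general way to encode a computation in rank probabilities. It is applied to bootstrap intervals for a median in Section 3, to exact limits for $\pr(X<Y)$ in Section 4, and to bootstrap intervals based on plug-in estimators in Section 5. Section 6 is a discussion. The proofs are collected in the Appendix.

\section{A general approach to encode a computation in a coverage probability}

\subsection{The coverage probability of a percentile interval, and two tools from logic}

Let $u_1,\ldots,u_m$ be the bootstrap estimates of a parameter $\theta$ and let $H$ be their conditional cumulative distribution function (CDF) given the data. As in Wang, Yu and Zhang (2024), the $1-\alpha$ percentile interval is
$$C=[u_{(m_l)},u_{(m_u)}],\qquad m_l=[m\alpha/2]+1,\qquad m_u=m+1-m_l,$$
where $[x]$ is the integer part of $x$. We assume $m_l<m_u$. Write $F_B(\cdot,m,p)$ and $p_B(\cdot,m,p)$ for the CDF and the mass function of $Bino(m,p)$. Their formula for the coverage probability is
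\begin{equation}\label{cover}
Cover_C=E\big[F_B(m_u-1,m,H(\theta^-))-F_B(m_l-1,m,H(\theta))\big].
\end{equation}
If $H$ has no atom at $\theta$, the integrand is $\Psi(H(\theta))$, where
\begin{equation}\label{psi}
\Psi(h)=\sum_{j=m_l}^{m_u-1}p_B(j,m,h)\qquad\mbox{and}\qquad \int_0^1\Psi(h)dh={m_u-m_l\over m+1}.
\end{equation}
The last ratio equals $1-\alpha$ when $(m+1)\alpha/2$ is an integer, e.g., when $(m,\alpha)=(999,0.05)$.

A set of integers, integer vectors or rationals is \emph{enumerable} if some algorithm lists its elements. Let ${\cal K}$ be the set of positive integers $k$ such that the $k$-th Turing machine halts on empty input. This set is enumerable, but no algorithm decides whether $k\in{\cal K}$. We use two classical theorems.

i) The Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem (see Matiyasevich, 1993). From an algorithm listing a set $S\subset\mathbb{Z}^d$ one can compute a polynomial $D$ with integer coefficients such that $x\in S$ if and only if $D(x,x')=0$ for some integer vector $x'$.

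ii) The theorem of Tarski (1951). Call a set \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational coefficients. Projections of such sets are semialgebraic, and an algorithm decides every statement built from such inequalities with quantifiers over real variables.

\subsection{Rank functionals of two continuous distributions}

Let $X_1,X_2,\ldots\sim F$ and $Y_1,Y_2,\ldots\sim G$ be independent, where $F$ and $G$ are continuous CDFs.

\begin{defn}
A function $Q(F,G)$ is a rank functional of order $s$ if $Q(F,G)=E(w)$ for a rational-valued function $w$ of the rank vector of $(X_1,\ldots,X_s,Y_1,\ldots,Y_s)$. The finite table $w$ is called a kernel of $Q$.
\end{defn}

By averaging, the kernel can be taken symmetric within each sample. Rational linear combinations of rank functionals are rank functionals. So are products, as is seen by evaluating the kernels on disjoint sets of observations. The simplest example is the Mann--Whitney parameter
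$$\theta(F,G)=\pr(X_1<Y_1).$$
Another is the Cram\'er--von Mises distance (Lehmann, 1951). The next lemma supplies a whole sequence of them.

\begin{lem}\label{lem1}
Let $\bar F=(F+G)/2$. There is a unique $1$-Lipschitz function $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $(F-G)/2=f\circ\bar F$. Applying $\bar F$ to the observations preserves their ranks almost surely and changes their CDFs to $u+f(u)$ and $u-f(u)$. Moreover $\theta(F,G)=1/2+2\int_0^1f$, and for each integer $j\geq0$
\begin{equation}\label{moments}
M_j=\sum_{l=1}^\infty\sigma_l\lambda_l^j,\qquad\mbox{where}\quad \sigma_l=2\Big|\int_0^1f(u)e^{2\pi{\rm i}lu}du\Big|^2,\quad \lambda_l={1\over\pi^2l^2},
\end{equation}
is a rank functional whose kernel can be computed from $j$.
\end{lem}

The weights $\sigma_l$ vary continuously with $(F,G)$, but the points $\lambda_l$ do not move, and $\lambda_1/\lambda_l=l^2$ is an integer. This is how arithmetic enters a problem about continuous distributions. In the following theorem, $v$ is an auxiliary variable that is needed only in Section 3.

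\begin{thm}\label{thm-code}
Let $S$ be an enumerable set of rationals and let $\epsilon\in(0,1/2)$ be rational. Let $g(q,v)$ be a polynomial with rational coefficients that is nonnegative for all real $q$ and all $v\in V=[0,2]^2$. From $g$, $\epsilon$ and an algorithm listing $S$, one can compute a polynomial $Q(v,F,G)$ in $v$, with rank functionals as coefficients, such that $Q(v,F,F)=0$ and the following hold for each $v\in V$.

a) If $Q(v,F,G)>0$, then $\theta(F,G)>g(q,v)$ for some $q\in S$.

b) If $q\in S$ and $I\subset(\epsilon,1-\epsilon)$ is a nonempty open interval to the right of $g(q,v)$, then $Q(v,F,G)>0$ and $\theta(F,G)\in I$ for some $F$ and $G$ with positive continuous densities on $[0,1]$.
\end{thm}

For a first consequence, take $g=0$, and let $S$ be $\{0\}$ if $k\in{\cal K}$ and empty otherwise. Then $Q\leq0$ everywhere if and only if $k\notin{\cal K}$. So linear inequalities between two-sample rank probabilities are undecidable. Also, for rational $\alpha\in(0,1)$ and a small rational $\delta>0$, the randomized rank test $\alpha-\delta w$ of $F=G$ has size $\alpha$ and power $\alpha-\delta Q$. Hence no algorithm decides whether a randomized rank test is unbiased against all continuous alternatives.

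\section{The percentile bootstrap interval for the median of a symmetric population when $n$ is even}

A sample $\underline{y}=(y_1,\ldots,y_n)$ is drawn independently from $P\in{\cal F}$, where ${\cal F}$ consists of all distributions that have a density symmetric about a unique median $\mu$. This is the model of Wang, Yu and Zhang (2024, Section 6).

\subsection{The confidence coefficient can be approximated}

Call an estimator semialgebraic if its graph is a semialgebraic set. The sample mean, the sample median, trimmed means and the Hodges--Lehmann estimator are examples.

\begin{thm}\label{thm-approx}
There is an algorithm which, given a semialgebraic estimator of $\mu$, the integers $n$, $m$, $m_l$ and any integer $N\geq n$, returns a rational number $c_N$ such that the percentile interval $C$ satisfies
$$c_N\leq\inf_{P\in{\cal F}}Cover_C(P)\leq c_N+{n(n-1)\over2N}.$$
\end{thm}

The proof compares sampling with and without replacement, as in Diaconis and Freedman (1980). By increasing $N$, one eventually detects every incorrect interval, and eventually certifies every interval whose ICP exceeds $1-\alpha$. The remaining case is an ICP equal to $1-\alpha$, which is what an exact method aims for.

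\subsection{Correctness cannot be decided}

For even $n$, both $y_{(n/2)}$ and $y_{(n/2+1)}$ are sample medians. The rule for choosing between them is enough to encode the halting problem.

\begin{thm}\label{thm-median}
Fix integers $m$ and $j$ with $1\leq j\leq m/2$. For every sufficiently large even $n$ there are a rational number $\alpha_n$ and a computable sequence of estimators $Med_1,Med_2,\ldots$ with the following properties.

a) $[m\alpha_n/2]+1=j$, and $\alpha_n\to2j/(m+1)$ as $n\to\infty$.

b) Each $Med_k$ is nonrandomized, is symmetric in the observations, and always equals $y_{(n/2)}$ or $y_{(n/2+1)}$. The choice is made by comparing observations, and differences of two observations, with finitely many rational constants.

c) The $1-\alpha_n$ percentile interval $C_k$ based on $Med_k$ has ICP over ${\cal F}$ equal to $1-\alpha_n$ if $k\notin{\cal K}$, and less than $1-\alpha_n$ if $k\in{\cal K}$.

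Hence, for this fixed $(n,m,\alpha_n)$, no algorithm decides whether $C_k$ is correct.
\end{thm}

For $(m,j)=(999,25)$ the nominal level is as close to 95\% as we please. Now let the $k$-th machine search for a contradiction in the usual axioms of set theory, ZFC. Then $C_k$ is correct if and only if ZFC is consistent, and the proof of this equivalence can be carried out in ZFC. By G\"odel's second incompleteness theorem, if ZFC is consistent, $C_k$ is a correct bootstrap interval whose correctness has no proof in ZFC.

\section{The best exact lower limit for $\pr(X<Y)$ based on a rank statistic}

The standard repair for a doubtful confidence limit is to keep its ordering of the sample points and compute the best exact limit for that ordering (Buehler, 1957). For two proportions, see Wang (2010) and the review by Fay and Hunsberger (2021). We consider the same repair for $\theta=\pr(X<Y)$, based on samples of size $n$ from arbitrary continuous $F$ and $G$.

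Let $T$ be a rank statistic, i.e., a rational-valued function of the rank vector of the $2n$ observations. Define
\begin{equation}\label{buehler}
L_\alpha(t)=\inf\{\theta(F,G):\ \pr_{F,G}(T\geq t)>\alpha\},
\end{equation}
with $\inf\emptyset=1$. Then $[L_\alpha(T),1]$ is correct at level $1-\alpha$, because the event $L_\alpha(T)>\theta$ is empty or has the form $T\geq t$ with $L_\alpha(t)>\theta$. Any correct lower limit in $[0,1]$ that is nondecreasing in $T$ is at most $L_\alpha(T)$, since its value at $t$ cannot exceed a member of the set in (\ref{buehler}).

For the difference of two proportions and rational $\alpha$, the corresponding limit is an algebraic number, by Tarski's theorem. The nonparametric case is very different. A real number $x$ is \emph{upper semicomputable} if the set of rationals greater than $x$ is enumerable. It is \emph{computable} if an algorithm approximates it within any requested error. For example,
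$$x_{\cal K}=1-\sum_{k\in{\cal K}}4^{-k}$$
is upper semicomputable but not computable, since its digits determine ${\cal K}$.

\begin{thm}\label{thm-limit}
Fix any rational $\alpha\in(0,1)$.

a) Every value $L_\alpha(t)$ is upper semicomputable. Moreover, given $T$, $t$ and a rational $\delta\in(0,\alpha)$, one can compute a rational number between $L_{\alpha-\delta}(t)-\delta$ and $L_\alpha(t)$.

b) Conversely, let $x\in(0,1)$ be upper semicomputable. For every sufficiently large $n$ there is a rank statistic $T$ with values in $\{0,1\}$ such that $L_\alpha(1)=x$.

c) No algorithm, given $n$, $T$ and $t$, always returns a number within $0.49$ of $L_\alpha(t)$.
\end{thm}

Parts a) and b) characterize the possible limits. A characterization of the same form was found by Hochman and Meyerovitch (2010) for the entropies of multidimensional shifts of finite type.

With $x=x_{\cal K}$ and $\alpha=0.05$, we obtain one sample size and one finite table for which the best exact 95\% limit is not a computable number. For this $T$ and a rational $q\in(0,1)$, the interval $[qT,1]$ is correct if and only if $q\leq x_{\cal K}$. So correctness of rank intervals is undecidable at a fixed $n$ and at exactly 95\%.

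\section{The percentile bootstrap interval for a rank functional based on the plug-in estimator}

One may give up fixed $n$ and ask only whether the ordinary bootstrap works in large samples. Let $\tau$ be a rank functional. Extend its kernel to tied arguments by averaging over all ways of breaking the ties, so that $\tau(F,G)$ is also defined for discrete distributions. The interval is built as follows. i) Observe samples of size $n$ from $F$ and $G$, with empirical CDFs $F_n$ and $G_n$, and let $\hat\tau=\tau(F_n,G_n)$. ii) Resample each of the two samples with replacement and recompute $\hat\tau$. iii) Do this $m$ times in all, to obtain $u_1,\ldots,u_m$. iv) Report $C_\tau=[u_{(m_l)},u_{(m_u)}]$.

We take $\tau$ to be a measure of discrepancy, i.e., $\tau\geq0$ and $\tau(F,F)=0$. Such a functional is always degenerate at $F=G$, so we remove that case. Let ${\cal G}$ be the set of pairs $F\neq G$ with positive continuous densities on $[0,1]$.

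\begin{thm}\label{thm-plug}
There are an integer $s$ and a computable sequence of rank functionals $\tau_1,\tau_2,\ldots$ of order $s$, with $\tau_k\geq0$ and $\tau_k(F,F)=0$, such that the following hold for all $m$ and $\alpha$ with $m_l<m_u$.

a) If $k\notin{\cal K}$, then $\tau_k(F,G)>0$ whenever $F\neq G$. At every $(F,G)\in{\cal G}$ the bootstrap consistently estimates the normal limit of $\sqrt n(\hat\tau_k-\tau_k)$, and
$$\lim_{n\to\infty}Cover_{C_{\tau_k}}(F,G)={m_u-m_l\over m+1}.$$

b) If $k\in{\cal K}$, there is a pair $(F,G)\in{\cal G}$ with $\tau_k(F,G)=0$ and
$$Cover_{C_{\tau_k}}(F,G)=0\quad\mbox{for every }n.$$

Hence no algorithm, given the kernel, decides which of the two cases holds.
\end{thm}

For $(m,\alpha)=(999,0.05)$, the alternatives are a limiting coverage of 95\% throughout ${\cal G}$ and an interval that never covers at some point of ${\cal G}$. The theorem also shows that no algorithm decides whether a rank measure of discrepancy separates all pairs of distinct continuous distributions.

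\section{Discussion}

An exact formula for the coverage probability at each distribution does not lead to an exact assessment over a nonparametric model. We have shown that: i) correctness at a fixed sample size is undecidable, even for a sample median; ii) the best exact limit for a given ordering may be impossible to approximate; iii) asymptotic validity of the plug-in bootstrap is undecidable, even when the alternative is zero coverage. Consequently, a sufficient condition for i) or iii) that can be checked mechanically must leave out some valid intervals.

These are statements about classes of procedures. The hard cases are built for the purpose, and we do not claim that the status of any familiar interval is unprovable. The sample sizes in Theorems~\ref{thm-median} and \ref{thm-limit} and the order in Theorem~\ref{thm-plug} are very large. In Theorem~\ref{thm-median} the level $1-\alpha_n$ is produced by the construction, and the possible loss of coverage is exponentially small in $n$. By Theorem~\ref{thm-approx}, no version of that result can have a loss bounded below by a known positive number. The statistic in Theorem~\ref{thm-limit} b) depends on the order in which the observations are recorded. It remains open how small $n$ can be, and whether Theorem~\ref{thm-median} holds for location and scale equivariant estimators.

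For practice, the results argue for stating a tolerance together with the nominal level. With a tolerance, Theorem~\ref{thm-approx} turns the assessment of an interval for the center of symmetry into a finite, though long, calculation. Theorem~\ref{thm-limit} a) does the same for the construction of a correct and nearly optimal limit for $\pr(X<Y)$.

\section{APPENDIX}

{\it Proof of Lemma~\ref{lem1}.}
For $x<x'$, the increment of $(F-G)/2$ over $[x,x']$ is at most $\bar F(x')-\bar F(x)$ in absolute value. The range of $\bar F$ contains $(0,1)$, and $F-G$ vanishes at $\pm\infty$. This gives the existence and uniqueness of $f$. For $u\in(0,1)$, let $x$ be the largest solution of $\bar F(x)=u$. Then $\pr(\bar F(X_1)\leq u)=F(x)=u+f(u)$, and similarly $\pr(\bar F(Y_1)\leq u)=u-f(u)$. These CDFs are continuous, so the monotone map $\bar F$ almost surely creates no ties and preserves the ranks. Integration by parts gives
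$$\theta(F,G)=\int_0^1(u+f)(1-f')du={1\over2}+2\int_0^1f.$$

By Parseval's identity, $M_0=\int f^2-(\int f)^2$. For $u,u'\in[0,1]$ put
$$K(u,u')=2|u-u'|^2-2|u-u'|+{1\over3}=\sum_{l=1}^\infty2\lambda_l\cos(2\pi l(u-u')).$$
Then, for $j\geq1$,
$$M_j=\int_{[0,1]^{j+1}}f(u_0)K(u_0,u_1)\cdots K(u_{j-1},u_j)f(u_j)\,du_0\cdots du_j.$$
Write each integral as an expectation with $u_i=\bar F(Z_i)$, where the $Z_i$ are independent draws from $\bar F$. Given the $Z_i$, the number $f(u_i)$ is half the difference between the probabilities that a new $X$ and a new $Y$ fall below $Z_i$. The number $|u_i-u_{i+1}|$ is the probability that a new draw from $\bar F$ falls between $Z_i$ and $Z_{i+1}$. Expand the product and use a new observation for each factor. Every draw from $\bar F$ is a draw from $F$ or from $G$ with probability $1/2$ each. Thus $M_j$ is an explicit rational combination of probabilities of rank events.\eop

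{\it A representation of integers.}
The proofs of Theorems~\ref{thm-code} and \ref{thm-plug} use the same device. For a vector $\xi=(\xi_0,\ldots,\xi_{r-1})$ of positive numbers with $r\geq3\nu+1$, define $z(\xi)\in\mathbb{R}^\nu$ by
\begin{equation}\label{zxi}
z_j(\xi)={\xi_0\over\xi_{3j-2}}-{\xi_0\over\xi_{3j-1}}-{\xi_0\over\xi_{3j}},\qquad j=1,\ldots,\nu.
\end{equation}
If $\xi_i=\lambda_{l_i}$ for all $i$ and $l_0=1$, then
\begin{equation}\label{squares}
z_j(\xi)=l_{3j-2}^2-l_{3j-1}^2-l_{3j}^2
\end{equation}
is an integer. Conversely, every $z\in\mathbb{Z}^\nu$ has the form (\ref{squares}) with $l_1,\ldots,l_{3\nu}$ distinct and larger than any given bound. Indeed, for each $j$ in turn, choose a large integer $c$ such that $z_j+c^2$ is odd, say equal to $2b+1$. Then $b>c$ and $z_j=(b+1)^2-b^2-c^2$.\eop

{\it Proof of Theorem~\ref{thm-code}.}
Let $c=14/\pi^2-7/5$, which is positive, and let $h(z)=1+z_3^2+z_4^2+z_5^2+z_6^2$. The set of $(z_1,\ldots,z_6)\in\mathbb{Z}^6$ satisfying
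\begin{equation}\label{enum}
z_1/h(z)\in S\qquad\mbox{and}\qquad(z_2/h(z))^2>c
\end{equation}
is enumerable. By the DPRM theorem, it is the projection of the set of integer zeros of a polynomial $D(z_1,\ldots,z_\nu)$ with integer coefficients.

Next choose $J\geq1$ and a trigonometric polynomial $f_0$, of period one and degree at most $J$, such that
$$f_0(0)=0,\qquad|f_0'|\leq1,\qquad2\int_0^1f_0>{1\over2}-\epsilon.$$
To do so, let $f_0'$ be a Fej\'er mean of the function equal to $1$ on $(0,1/2)$ and to $-1$ on $(1/2,1)$. As the degree grows, $f_0$ tends to $\min(u,1-u)$, whose integral is $1/4$, so a suitable $J$ can be found by search. Put $r=3\nu+J$.

Let $d\geq2$ be an integer no smaller than the degree of $g$. Then
$$\Gamma(z,\xi_0,v,t)=h(z)^d\Big\{t+14\xi_0-{7\over5}-\Big({z_2\over h(z)}\Big)^2-g\Big({z_1\over h(z)},v\Big)\Big\}$$
is a polynomial. Choose $B(z)$, an integer multiple of a power of $1+\sum z_j^2$, so that $B(z)>|\Gamma|$ for all real $z$, all $\xi_0,t\in[0,1]$ and all $v\in V$. With $z(\xi)$ as in (\ref{zxi}), set
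$$R(\xi,v,t)=\Gamma(z(\xi),\xi_0,v,t)-B(z(\xi))D(z(\xi))^2.$$
We claim that, if every $\xi_i$ belongs to $\{\lambda_1,\lambda_2,\ldots\}$, $v\in V$ and $t\in[0,1]$, then
\begin{equation}\label{sound}
R(\xi,v,t)>0\quad\mbox{implies}\quad t>g(q,v)\mbox{ for some }q\in S.
\end{equation}
Indeed, $R>0$ gives $\Gamma>0$. Since $g\geq0$ and $t\leq1$, this forces $\xi_0>1/35>\lambda_2$. Hence $\xi_0=\lambda_1$, and $z=z(\xi)$ is an integer vector. If $D(z)\neq0$, then $R\leq\Gamma-B<0$. So $D(z)=0$ and (\ref{enum}) holds. With $q=z_1/h(z)$, the inequality $\Gamma>0$ now gives $t+c>(z_2/h(z))^2+g(q,v)>c+g(q,v)$, which proves (\ref{sound}).

Let $R_1=R,R_2,\ldots,R_{r!}$ be obtained from $R$ by permuting the coordinates of $\xi$ in all ways. Define
$$W(\xi,v,t)=\Big(\prod_i\xi_i\Big)^N\prod_{i<i'}(\xi_i-\xi_{i'})^2\ \sum_{p=1}^{r!}R_p\prod_{p'\neq p}R_{p'}^2,$$
where $N$ is large enough to clear all denominators. Then $W$ is a polynomial with rational coefficients and is symmetric in $\xi$. Finally, let
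\begin{equation}\label{Qdef}
Q(v,F,G)=\sum_{l_0,\ldots,l_{r-1}\geq1}\sigma_{l_0}\cdots\sigma_{l_{r-1}}W(\lambda_{l_0},\ldots,\lambda_{l_{r-1}},v,\theta(F,G)).
\end{equation}
The series converges absolutely, and it turns a monomial $\prod\xi_i^{j_i}$ into $\prod M_{j_i}$. By Lemma~\ref{lem1}, $Q$ is a polynomial in $v$ with rank functionals as coefficients. Each step of its construction is effective. If $F=G$, all $\sigma_l$ vanish, and so does $Q$.

a) If $Q>0$, then $W>0$ in some term of (\ref{Qdef}). In that term some $R_p$ is positive, and (\ref{sound}) applies.

b) Choose a rational $q'$ such that $t_0=g(q,v)+q'^2-c$ lies in $I$. Since $I$ is to the right of $g(q,v)$, this is possible and $q'^2>c$. By Lagrange's four-square theorem, any positive common denominator of $q$ and $q'$ is a value of $h$. So $D$ has an integer zero $z$ with $z_1/h(z)=q$ and $z_2/h(z)=q'$. Take $l_0=1$, take distinct $l_1,\ldots,l_{3\nu}>J$ representing $z$ as in (\ref{squares}), and let the remaining $J-1$ indices be $2,\ldots,J$. Fix $\xi_i=\lambda_{l_i}$.

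Each $R_p$ is now an affine function of $t$ with positive slope, and $R_1$ vanishes at $t_0$. As $t$ decreases to $t_0$, the reciprocal $1/R_p$ tends to $+\infty$ if $R_p$ vanishes at $t_0$, and stays bounded otherwise. Hence there is $t_1\in I$ at which no $R_p$ vanishes and $\sum_p1/R_p>0$. The sum in the definition of $W$ equals $(\prod_pR_p^2)\sum_p1/R_p$, so $W(\xi,v,t_1)>0$.

Choose $b\in(-1,1)$ with $1/2+2b\int f_0=t_1$, and put
$$f(u)=bf_0(u)+\delta\sum_{i=0}^{r-1}\sin(2\pi l_iu).$$
For all small $\delta>0$, we have $|f'|<1$, and $\sigma_l>0$ exactly when $l$ is one of the $l_i$. The CDFs $F=u+f$ and $G=u-f$ have positive continuous densities on $[0,1]$, and $\theta(F,G)=t_1$. Since $W$ vanishes when two coordinates of $\xi$ agree, only the permutations of $(l_0,\ldots,l_{r-1})$ contribute to (\ref{Qdef}). Therefore $Q=r!\,W(\xi,v,t_1)\prod_i\sigma_{l_i}>0$.\eop

{\it Proof of Theorem~\ref{thm-approx}.}
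Let $\kappa(\mu,\underline{y})$ be the integrand in (\ref{cover}) with $\theta=\mu$. It is determined by the signs of the $n^n$ differences between a resampled estimate and $\mu$. So it takes finitely many values, all rational, on semialgebraic sets. For $\underline{t}\in(0,\infty)^N$, let $U(\mu,\underline{t})$ be the average of
$$\kappa(\mu,(\mu\pm t_{i_1},\ldots,\mu\pm t_{i_n}))$$
over all $2^n$ choices of signs and all sequences of distinct indices $i_1,\ldots,i_n$. Then $U$ has the same properties. Let $c_N$ be the smallest value that $U(\mu,\cdot)$ takes throughout some open box, for some $\mu$. It can be computed by Tarski's theorem.

Let $P\in{\cal F}$, and let $t_1,\ldots,t_N$ be independent copies of $|y_1-\mu|$. By symmetry, $Cover_C(P)=E\,U(\mu,\underline{t})$. For fixed $\mu$, a level set of $U(\mu,\cdot)$ that contains no open box lies in the zero set of a nonzero polynomial, and so has Lebesgue measure zero. As $\underline{t}$ has a density, $Cover_C(P)\geq c_N$.

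Conversely, take $\mu$ and a bounded box $I_1\times\cdots\times I_N$ on which $U=c_N$. Let $P$ be the law of $\mu\pm t$, where the sign is random, a label $i$ is uniform on $\{1,\ldots,N\}$, and $t$ is uniform on $I_i$. Given that the $n$ labels in the sample are distinct, the coverage probability is the average of $U$ over the box, which is $c_N$. The labels fail to be distinct with probability at most $n(n-1)/(2N)$. To make the median unique, mix $P$ with weight $\delta$ of the uniform law on $(\mu-1,\mu+1)$. This changes the coverage by at most $n\delta$, and we let $\delta\to0$.\eop

{\it Proof of Theorem~\ref{thm-median}.}
The proof has three steps.

{\it Step 1: a kernel of fixed order that depends on $k$.} Let $Q$ be given by Theorem~\ref{thm-code} with $S={\cal K}$, $\epsilon=1/4$ and
$$g(q,v)=36q^6\{(qv_1-1)^2+v_2\}.$$
Let $Z_1,Z_2,\ldots$ be a third independent sample, from a continuous law on $(0,1)$. Put $p_i=\pr([kZ_1]=i)$, with indices taken modulo $k$, and
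$$v_1=\sum_{i=0}^{k-1}p_i^2,\qquad v_2=\sum_{i=0}^{k-1}(p_i-p_{i+1})^2.$$
Then $v\in V$. We show that $g(q,v)<1$, for a positive integer $q$, forces $q=k$. Let $\delta=1/(6q^3)$. Then $|v_1-1/q|<\delta$ and $|p_i-p_{i+1}|<\delta$ for all $i$. Since $v_1$ is a weighted average of the $p_i$, some $p_i$ is within $\delta$ of $v_1$, and hence within $2\delta$ of $1/q$. Let $k'=\min(k,q+1)$. The sum $p_i+\cdots+p_{i+k'-1}$ differs from $k'/q$ by less than $(q+1)(q+2)\delta\leq1/q$. If $k>q$, this sum exceeds one. If $k<q$, it contains all $k$ probabilities and is less than one. Both are impossible.

By Theorem~\ref{thm-code} a), it follows that $Q(v,F,G)\leq0$ for all choices of the three laws when $k\notin{\cal K}$. When $k\in{\cal K}$, a uniform $Z_1$ gives $g(k,v)=0$, and Theorem~\ref{thm-code} b) gives a pair with $Q(v,F,G)>0$.

Now $v_1=\pr([kZ_1]=[kZ_2])$ and $v_2=2v_1-2\pr([kZ_2]\equiv[kZ_1]+1\bmod k)$. Use disjoint observations for the different factors, symmetrize, and multiply $Q$ by a positive integer. We may then write
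$$Q(v,F,G)=E\,w_k(X_1,\ldots,X_s;Y_1,\ldots,Y_s;Z_1,\ldots,Z_s),$$
where $w_k$ is symmetric in each group and takes integer values in $[-N,N]$, with $N\geq1$. The kernel is a fixed function of the ranks of the $X$'s and $Y$'s and of the indicators of the two types of events just displayed. So $s$, $N$ and the multiplier do not depend on $k$.

{\it Step 2: replacing the kernel by a symmetric event.} Let $n=2a$ with $a>3s+8N$. Call the intervals $(i-1,i)$, $i=1,\ldots,2N+4$, cells. Assign to them the counts
$$a_1=a_2=a_3=s,\qquad a_4=\cdots=a_{2N+3}=4,\qquad a_{2N+4}=a-3s-8N.$$
Consider $a$ points with exactly $a_i$ of them in cell $i$ for each $i$. Evaluate $w_k$ at the fractional parts of the points in cells 1, 2 and 3, taking $w_k=0$ if there are ties. For $t=1,\ldots,2N$, let $B_t$ be the event that the midpoint of cell $t+3$ splits its four points as $3:1$ or $1:3$, while the midpoints of the other cells among $4,\ldots,2N+3$ split theirs as $2:2$. These events are disjoint. Let $A_k$ be the set of configurations of $a$ points that have the assigned counts and satisfy $B_t$ for some $t\leq N+w_k$.

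Draw the $a$ points independently from a continuous law $P^+$. The probability of the assigned counts is at most $\rho_1=a!\prod_i\{(a_i/a)^{a_i}/a_i!\}$, with equality when cell $i$ has mass $a_i/a$. Given the counts, the cells contain independent samples from the conditional laws. If the left half of a cell has conditional mass $p$, the two types of split have probabilities
$$4p(1-p)\{p^2+(1-p)^2\}={1-(2p-1)^4\over2}\leq{1\over2}\qquad\mbox{and}\qquad6p^2(1-p)^2\leq{3\over8}.$$
Both bounds are attained at $p=1/2$. Put $\rho=(\rho_1/2)(3/8)^{2N-1}$. If some cell has mass zero, then $\pr(A_k)=0$. Otherwise,
\begin{equation}\label{Ak}
\pr(A_k)\leq\rho\sum_{t=1}^{2N}\pr(N+w_k\geq t\mid\mbox{counts})=\rho\{N+Q(v,F,G)\},
\end{equation}
where $F$, $G$ and $v$ come from the laws of the fractional parts in the first three cells. For any choice of these three laws, equality holds if cell $i$ has mass $a_i/a$ for each $i$ and $P^+$ is uniform within each of the other cells.

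{\it Step 3: the estimator and its coverage probability.} Define
$$Med_k(\underline{y})=\left\{\begin{array}{ll}y_{(a+1)}&\mbox{if $y_1,\ldots,y_n$ are distinct and $(y_{(a+1)},\ldots,y_{(n)})\notin A_k$;}\\ y_{(a)}&\mbox{otherwise.}\end{array}\right.$$
This estimator has property b). Take $m_l=j$ and $P\in{\cal F}$. Almost surely the observations are distinct and differ from $\mu$, so $H$ has no atom at $\mu$. The number $i$ of observations below $\mu$ follows $Bino(n,1/2)$. For the estimator $y_{(a)}$, the value of $H(\mu)$ would be
$$h_i=1-F_B(a-1,n,i/n).$$
The estimator $Med_k$ can differ from $y_{(a)}$ only on the resamples that are permutations of $\underline{y}$. These have total probability $\eta=n!/n^n$. The change carries the estimate across $\mu$ only if $i=a$. Hence $H(\mu)=h_a-\eta$ if $i=a$ and the upper half of the sample is not in $A_k$, and $H(\mu)=h_i$ otherwise. Given $i=a$, the upper half is distributed as an ordered sample from the conditional law $P^+$ of $y_1$ given $y_1>\mu$. By (\ref{cover}),
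\begin{equation}\label{covmed}
Cover_{C_k}(P)=c_0-c_1\pr(A_k),
\end{equation}
where
$$c_1=p_B(a,n,1/2)\{\Psi(h_a-\eta)-\Psi(h_a)\},\qquad c_0=c_1+\sum_{i=0}^n\Psi(h_i)p_B(i,n,1/2).$$

We check that $c_1>0$. The function $\Psi$ is symmetric about $1/2$, and
$$\Psi'(h)=m{m-1\choose m_l-1}\{h(1-h)\}^{m_l-1}\{(1-h)^{m_u-m_l}-h^{m_u-m_l}\}$$
is negative on $(1/2,1)$. Also $h_a=1/2+p_B(a,n,1/2)/2$. When $i=a$, the permutations of $\underline{y}$ form a proper subset of the resamples with exactly $a$ values below $\mu$, so $0<\eta<p_B(a,n,1/2)$. Thus $h_a-\eta$ is strictly closer to $1/2$ than $h_a$ is, and $c_1>0$.

Define $1-\alpha_n=c_0-c_1\rho N$, a rational number that does not depend on $k$. If $k\notin{\cal K}$, then Step 1, (\ref{Ak}) and (\ref{covmed}) give $Cover_{C_k}(P)\geq1-\alpha_n$ for all $P\in{\cal F}$. Any $P^+$ with a positive density on $(0,2N+4)$ arises from a member of ${\cal F}$, by reflection about zero. Take $P^+$ attaining equality in (\ref{Ak}). With all three laws uniform, $Q=0$ and the coverage is exactly $1-\alpha_n$. If $k\in{\cal K}$, the laws found in Step 1 give $Q>0$ and a coverage below $1-\alpha_n$. This proves c).

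Finally, let $n\to\infty$. Then $c_1\to0$, and $\rho N\leq1$ because $\rho N$ is a value of $\pr(A_k)$. The variable $\zeta=(2i-n)/\sqrt n$ is asymptotically standard normal. By the Berry--Esseen theorem, $h_i-\Phi(\zeta)\to0$ in probability, where $\Phi$ is the standard normal CDF. So $h_i$ is asymptotically uniform, and (\ref{psi}) gives $\alpha_n\to2j/(m+1)$. Since $j-1<mj/(m+1)<j$, we have $[m\alpha_n/2]+1=j$ for all large $n$. This proves a), and shows that $C_k$ is indeed the $1-\alpha_n$ percentile interval.\eop

{\it Proof of Theorem~\ref{thm-limit}.}
a) By Lemma~\ref{lem1}, we may assume that $F$ and $G$ have densities on $[0,1]$ bounded by 2. Divide $[0,1]$ into $N$ equal cells and redraw each observation uniformly within its cell. The ranks change only if two observations share a cell, which has probability at most $4n^2/N$. Then round the cell probabilities to multiples of $N^{-2}$, keeping their sums equal to one. This changes the law of the sample by at most $2n/N$ in total variation. So, for each $\delta>0$, we can compute a finite list of pairs of step densities such that the law of the ranks under any continuous pair is within $\delta$, in total variation, of that under a listed pair. In particular, the two values of $\theta$ differ by at most $\delta$. For a listed pair, $\theta$ and $\pr(T\geq t)$ are rational numbers that can be computed.

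Since the inequality in (\ref{buehler}) is strict, a rational $q\leq1$ exceeds $L_\alpha(t)$ if and only if some pair, in one of the lists for $N=1,2,\ldots$, has $\theta<q$ and $\pr(T\geq t)>\alpha$. Hence $L_\alpha(t)$ is upper semicomputable. For a given $\delta$, let $\ell$ be the smallest $\theta$ among the listed pairs with $\pr(T\geq t)>\alpha-\delta$, and let $\ell=1$ if there are none. Then $L_{\alpha-\delta}(t)\leq\ell\leq L_\alpha(t)+\delta$, so $\ell-\delta$ is the required number.

b) Apply Theorem~\ref{thm-code} with $S=\{q\in\mathbb{Q}:q^2>x\}$, $g(q,v)=q^2$ and $\epsilon<\min(x,1-x)$, and set $v=0$. Squares of rationals are dense in $(0,1)$, so parts a) and b) of that theorem give
$$\inf\{\theta(F,G):Q(F,G)>0\}=x.$$
Let $w$ be a kernel of $Q$, of order $s$. Choose a rational $\delta>0$ so small that $\phi=\alpha+\delta w$ lies in $[0,1]$, and let $d$ be a common denominator of the values of $\phi$. For $n\geq s+d$, the rank of $X_{s+1}$ among $X_{s+1},\ldots,X_{s+d}$ is uniform on $\{1,\ldots,d\}$ and independent of $w$. Let $T=1$ if this rank is at most $d\phi$, and $T=0$ otherwise. Then $\pr(T=1)=\alpha+\delta Q(F,G)$, and hence $L_\alpha(1)=x$.

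c) Let $x_k=0.001$ if $k\in{\cal K}$ and $x_k=0.999$ otherwise. From $k$ one can write an algorithm listing $\{q:q^2>x_k\}$. The construction in b), with $\epsilon=0.0005$, then computes $n$ and $T$ with $L_\alpha(1)=x_k$. A number within $0.49$ of $x_k$ would decide whether $k\in{\cal K}$.\eop

{\it Proof of Theorem~\ref{thm-plug}.}
By the DPRM theorem, there is a polynomial $D$ such that $k\in{\cal K}$ if and only if $D(k,z)=0$ for some $z\in\mathbb{Z}^\nu$. Let $r=3\nu+1$. With $z(\xi)$ as in (\ref{zxi}) and $N$ large,
\begin{equation}\label{Rk}
\Big(\prod_i\xi_i\Big)^{2N}D(k,z(\xi))^2+(10\xi_0-1-t)^2
\end{equation}
is a polynomial in $(\xi,t)$. Its product over all permutations of $\xi$ is symmetric. It therefore equals $W_k(\beta_1,\ldots,\beta_r,t)$, where $W_k$ is a polynomial with rational coefficients and $\beta_j=\sum_i\xi_i^j$. By Newton's identities, the coefficients of $p_\beta(x)=\prod_i(x-\xi_i)$ are also rational polynomials in $\beta=(\beta_1,\ldots,\beta_r)$. This defines $p_\beta$ for every $\beta\in\mathbb{R}^r$, and its $r$ complex roots have power sums $\beta_1,\ldots,\beta_r$.

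If $F\neq G$, then $f$ is not constant and $M_0>0$. Put $\beta_j=rM_j/M_0$, $t=(\int f)^2/M_0$ and
\begin{equation}\label{tau}
\tau_k(F,G)=M_0^d\Big\{\sum_{l=1}^\infty{\sigma_l\over M_0}\,p_\beta(\lambda_l)^2+W_k(\beta,t)^2\Big\}.
\end{equation}
The expression in braces is a polynomial in $t$ and the ratios $M_j/M_0$, $1\leq j\leq2r$, of degree bounded independently of $k$. Take $d\geq1$ to be such a bound. Then $\tau_k$ is a homogeneous polynomial of degree $d$ in $M_0,\ldots,M_{2r}$ and $(\int f)^2$, and so extends by zero to $F=G$. By Lemma~\ref{lem1}, it is a nonnegative rank functional whose order $s$ does not depend on $k$ and whose kernel is computable from $k$. It is homogeneous of degree $2d$ in $f$.

Suppose $F\neq G$ and $\tau_k(F,G)=0$. Then $\sigma_l=0$ unless $\lambda_l$ is a root of $p_\beta$. In particular,
\begin{equation}\label{trig}
f\mbox{ is a nonconstant trigonometric polynomial.}
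\end{equation}
Let $\xi_0,\ldots,\xi_{r-1}$ be the roots of $p_\beta$, with multiplicity. Compare the measure with mass $\sigma_l/M_0$ at $\lambda_l$ and the measure with mass $1/r$ at each $\xi_i$. Both are carried by the set of roots, which has at most $r$ points, and their moments of orders $0,\ldots,r$ agree. A Vandermonde matrix with distinct nodes is invertible, so the measures are equal. Thus every $\xi_i$ is one of the $\lambda_l$. Since $W_k(\beta,t)=0$, the expression (\ref{Rk}) vanishes for some ordering of the roots. For that ordering $10\xi_0=1+t\geq1$, so $\xi_0=\lambda_1$. Then $z(\xi)$ is an integer zero of $D(k,\cdot)$, and $k\in{\cal K}$.

a) Let $k\notin{\cal K}$, and write $\tau=\tau_k$. We have just shown that $\tau(F,G)>0$ whenever $F\neq G$. Let $w$ be a symmetric kernel of $\tau$, extended to ties. For any pair $(F,G)$, continuous or not, put
$$\psi_1(x)=s\{E(w\mid X_1=x)-\tau\},\qquad\psi_2(y)=s\{E(w\mid Y_1=y)-\tau\},$$
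and let $\omega^2(F,G)=\int\psi_1^2dF+\int\psi_2^2dG$.

We first show that $\omega>0$ on ${\cal G}$. For $0\leq\delta\leq1/2$, the pair $(F+\delta(G-F),\,G+\delta(F-G))$ has the same $\bar F$ as $(F,G)$, and its function $f$ is multiplied by $1-2\delta$. So its value of $\tau$ is $(1-2\delta)^{2d}\tau(F,G)$. Differentiation at $\delta=0$ gives
$$\int\psi_1dG+\int\psi_2dF=-4d\,\tau(F,G)\neq0.$$
If $\omega=0$, then $\psi_1=0$ almost surely under $F$, and $\psi_2=0$ almost surely under $G$. Since $F$ and $G$ have the same null sets, the left side would vanish. Hence $\omega>0$.

The rest is the usual argument for a nondegenerate von Mises functional (see Bickel and Freedman, 1981). The Hoeffding decomposition for a bounded kernel gives, for every pair $(F,G)$,
$$\hat\tau-\tau={1\over n}\sum_{i=1}^n\{\psi_1(X_i)+\psi_2(Y_i)\}+e_n,\qquad E(e_n^2)\leq c/n^2,$$
where $c$ depends only on $s$ and $\max|w|$. Since $\omega^2$ is also the expectation of a bounded kernel, $\omega^2(F_n,G_n)\to\omega^2(F,G)$ in probability. Apply the expansion and the Berry--Esseen theorem at $(F,G)$, and then conditionally at $(F_n,G_n)$. The law of $\sqrt n(\hat\tau-\tau)$ tends to $N(0,\omega^2)$, and the conditional law of $\sqrt n(u_1-\hat\tau)$ tends to the same limit in probability. Thus $H(\tau)$ and $H(\tau^-)$ both equal $\Phi(-\sqrt n(\hat\tau-\tau)/\omega)+o_p(1)$, which is asymptotically uniform. Now (\ref{cover}) and (\ref{psi}) give the stated limit.

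b) Let $k\in{\cal K}$. Choose distinct positive integers $l_0=1,l_1,\ldots,l_{r-1}$ that represent a zero of $D(k,\cdot)$ as in (\ref{squares}). Choose $\varphi$ with $2r\sin^2\varphi=10\lambda_1-1$, which is possible because $0<10\lambda_1-1<1$. Let
$$f(u)=b\sum_{i=0}^{r-1}\{\sin(2\pi l_iu+\varphi)-\sin\varphi\},$$
with $b>0$ so small that $|f'|<1$. Then $(F,G)=(u+f,u-f)$ belongs to ${\cal G}$. We have $\sigma_l=b^2/2$ if $l$ is one of the $l_i$, and $\sigma_l=0$ otherwise. So the roots of $p_\beta$ are the $\lambda_{l_i}$, and $t=2r\sin^2\varphi=10\lambda_1-1$. Both terms in (\ref{tau}) vanish, and $\tau_k(F,G)=0$.

Fix any $n$. With probability one the two samples have no common value, so any two resamples have different empirical CDFs. Spread each of their atoms uniformly over a short interval, using disjoint intervals for different atoms. By our rule for ties, this does not change the value of $\tau_k$. The result is a pair of distinct continuous distributions whose function $f$ is piecewise linear. Such an $f$ cannot satisfy (\ref{trig}), so every bootstrap estimate is strictly positive. Hence $C_{\tau_k}$ almost surely excludes the true value zero.\eop

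\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\hspace*{-1.5em}Ackerman, N. L., Freer, C. E., and Roy, D. M. (2019). ``On the Computability of Conditional Probability,'' \textit{Journal of the ACM}, 66, Article 23.

Adler, A. (1969). ``Some Recursively Unsolvable Problems in Analysis,'' \textit{Proceedings of the American Mathematical Society}, 22, 523--526.

Austern, M., and Syrgkanis, V. (2020). ``Asymptotics of the Empirical Bootstrap Method Beyond Asymptotic Normality,'' arXiv:2011.11248.

Bahadur, R. R., and Savage, L. J. (1956). ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

Ben-David, S., Hrube\v{s}, P., Moran, S., Shpilka, A., and Yehudayoff, A. (2019). ``Learnability Can Be Undecidable,'' \textit{Nature Machine Intelligence}, 1, 44--48.

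Bickel, P. J., and Freedman, D. A. (1981). ``Some Asymptotic Theory for the Bootstrap,'' \textit{Annals of Statistics}, 9, 1196--1217.

Blekherman, G., Raymond, A., and Wei, F. (2024). ``Undecidability of Polynomial Inequalities in Weighted Graph Homomorphism Densities,'' \textit{Forum of Mathematics, Sigma}, 12, e40.

Buehler, R. J. (1957). ``Confidence Intervals for the Product of Two Binomial Parameters,'' \textit{Journal of the American Statistical Association}, 52, 482--493.

Diaconis, P., and Freedman, D. (1980). ``Finite Exchangeable Sequences,'' \textit{Annals of Probability}, 8, 745--764.

Efron, B. (1979). ``Bootstrap Methods: Another Look at the Jackknife,'' \textit{Annals of Statistics}, 7, 1--26.

Fay, M. P., and Hunsberger, S. A. (2021). ``Practical Valid Inferences for the Two-Sample Binomial Problem,'' \textit{Statistics Surveys}, 15, 72--110.

Hatami, H., and Norine, S. (2011). ``Undecidability of Linear Inequalities in Graph Homomorphism Densities,'' \textit{Journal of the American Mathematical Society}, 24, 547--565.

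Hochman, M., and Meyerovitch, T. (2010). ``A Characterization of the Entropies of Multidimensional Shifts of Finite Type,'' \textit{Annals of Mathematics}, 171, 2011--2038.

Lehmann, E. L. (1951). ``Consistency and Unbiasedness of Certain Nonparametric Tests,'' \textit{Annals of Mathematical Statistics}, 22, 165--179.

Matiyasevich, Y. V. (1993). \textit{Hilbert's Tenth Problem}. MIT Press, Cambridge, MA.

Paul, M., and Kuchibhotla, A. K. (2026). ``On a Probability Inequality for Order Statistics with Applications to Bootstrap, Conformal Prediction, and More,'' arXiv:2604.15229.

Richardson, D. (1968). ``Some Undecidable Problems Involving Elementary Functions of a Real Variable,'' \textit{Journal of Symbolic Logic}, 33, 514--520.

Tarski, A. (1951). \textit{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. University of California Press, Berkeley, CA.

Wang, W. (2010). ``On Construction of the Smallest One-Sided Confidence Interval for the Difference of Two Proportions,'' \textit{Annals of Statistics}, 38, 1227--1243.

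Wang, W. (2013). ``A Note on Bootstrap Confidence Intervals for Proportions,'' \textit{Statistics and Probability Letters}, 83, 2699--2702.

Wang, W., Yu, C., and Zhang, Z. (2024). ``On the Assessment of Bootstrap Intervals for Samples of Fixed Size,'' arXiv:2402.09397.

Watson, G. S. (1961). ``Goodness-of-Fit Tests on a Circle,'' \textit{Biometrika}, 48, 109--114.

\endgroup
\end{document}
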